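# When a bounded local search can orient a causal network with random probability tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Local learning algorithms such as PCD-by-PCD orient the edges at a target by searching outward for v-structures, and a complete answer may force them through the whole network. We ask when a search of bounded radius can find the same arrows with arbitrarily small failure probability. We consider multinomial networks of bounded degree without latent variables. The graph is worst-case, and the rows of the probability tables are drawn independently from a common prior with a density.

For polytrees and a positive density we find a sharp threshold. A bounded search suffices if a divergence measuring the irreversibility of the prior exceeds the logarithm of the growth rate of the network, and no bounded search suffices if it is smaller. If the prior omits any open set of rows, a bounded search suffices on all networks of bounded degree. For a smooth positive prior it suffices on all networks of sufficiently slow growth, unless the prior is symmetric Dirichlet, in which case it fails even on a chain fed by one v-structure.

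These results use exact probabilities. For finite samples of $n$ binary variables, we show that $O(\log n)$ observations suffice to find the identifiable arrows at the target when rows are uniform on $(\varepsilon,1-\varepsilon)$. When rows are uniform on $(0,1)$, every method, local or global, needs $\Omega(n^2)$ observations on some network.

**Keywords:** Causal network, Local structural learning, Partial orientation, Phase transition, Dirichlet distribution.

## 1. Introduction

A symptom predicts a disease only until a drug suppresses the symptom. To predict a target after a manipulation we must therefore tell its causes from its effects. The variables concerned are few, but the evidence about their directions may be remote. In a long chain fed by one v-structure, every arrow is identifiable, yet the conditional independencies near the middle are the same whichever end holds the v-structure.

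Yin et al. (2008) met this difficulty with the PCD-by-PCD algorithm, where PCD denotes parents, children and some descendants. It expands outward from the target and returns the same orientations as global learning. The authors argued that local learning saves computation and gains statistical power. They also noted that a long undirected path can make the search very large, and suggested stopping after a fixed number of variables, which gives up completeness. Later algorithms use Markov blankets (Wang et al., 2014; Gao and Ji, 2015), test remote colliders (Gupta et al., 2023), prune non-ancestors (Schubert et al., 2025), or allow latent variables and selection (Li et al., 2026). All orient edges by conditional independence, and the chain shows that no such method can be both complete and confined to a bounded radius.

A distribution can carry more information about direction than its independencies do. Examples are equal error variances (Peters and Bühlmann, 2014), independence of mechanisms (Janzing and Schölkopf, 2010; Guo et al., 2023), and the variance patterns of simulated networks (Reisach et al., 2021). Closest to our work, Ormaniec et al. (2025) orient all but one edge in each undirected component of a standardized linear forest, assuming equal noise variances and weights larger than one in absolute value. In the other direction, Geiger and Heckerman (1997) showed that only Dirichlet priors make the parameters of a two-way table independent in both directions.

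We study in this paper when the fixed stopping bound can be made harmless. The idea is that a long undirected path, which makes the search expensive, also supplies many probability tables, and these look atypical when read in the wrong direction. This evidence has to compete with the number of paths along which a cause might arrive. For tables with independent and identically distributed rows, we locate the threshold of this competition exactly on polytrees (Theorem 1). We then treat general networks of bounded degree (Theorems 2 and 3) and finite samples (Theorems 4 and 5). The threshold has the same origin as the one for detecting a path in a tree (Arias-Castro et al., 2008), and our lower bound uses the spine argument of Lyons (1997).

Section 2 defines the model. Section 3 gives the algorithm and the main theorems, and Section 4 applies them to prediction. Limitations are discussed in Section 5. Two graphical lemmas are proved in Appendix A, and the other proofs are in Appendix B.

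## 2. Preliminaries

### 2.1 Networks with random tables

Let $G$ be a directed acyclic graph (DAG) on $n\ge2$ observed variables, each with states $1,\dots,q$, where $q\ge2$. Let $\Delta$ be the set of strictly positive probability vectors of length $q$. The table of a node $v$ has one row $P(v=\cdot\mid pa(v)=z)$ for each parent configuration $z$.

**Throughout, all rows are independent with a common law $\mu$, which has a density $g$ on $\Delta$.** The joint distribution $P$ is then almost surely faithful to $G$ (Meek, 1995b). We write $\Pr$ for probabilities over the tables. Distances between vectors are in the maximum norm.

Two DAGs are equivalent if they have the same skeleton and v-structures. An arrow is *compelled* if it occurs in every equivalent DAG. The essential graph directs exactly the compelled arrows.

Distances between nodes are measured in the skeleton. For $d\ge3$, let $\mathcal G(d)$ be the class of DAGs of maximum degree at most $d$ with a target $T$. For $b\ge1$, let $\mathcal G(d,b)$ consist of those with at most $db^k$ nodes at distance $k$ from $T$, for every $k$. We call $b$ the growth rate. Note that $\mathcal G(d,d-1)=\mathcal G(d)$. Let $\mathcal P(d,b)$ consist of the polytrees in $\mathcal G(d,b)$, that is, the DAGs whose skeleton is a tree.

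### 2.2 Bounded search

Let $B$ be the set of nodes within distance $R$ of $T$, and let $G[B]$ be the induced DAG. A *radius-$R$ rule* receives the skeleton and v-structures of $G[B]$ and the marginal of $P$ on $B$, and returns a set of arrows.

A procedure *succeeds* if all returned arrows belong to $G$ and they include every compelled arrow pointing into $T$ or into a neighbor of $T$. We say that orientation is *local* on a class if, for every $\delta>0$, some rule of finite radius succeeds with probability at least $1-\delta$ on every member of the class.

### 2.3 Irreversibility of a prior

Let $K$ be a $q\times q$ matrix with independent rows $K_x\sim\mu$. Along a directed chain, marginals evolve by $m\mapsto mK$. This map contracts $L_1$ distances by a random factor smaller than one, so the recursion has a unique stationary law $\pi$.

Let $\Lambda$ be the law of the two-way table $p_{xy}=m_xK_{xy}$, where $m\sim\pi$ is independent of $K$. Both margins of $p$ have law $\pi$. With $\Lambda^\top$ denoting the law of the transposed table, define
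$$\sigma(\mu)=\mathrm{KL}(\Lambda^\top\|\Lambda)=\mathrm{KL}(\Lambda\|\Lambda^\top)\in[0,\infty].$$
The prior is *symmetric Dirichlet* if $g(\theta)\propto\prod_x\theta_x^{\alpha-1}$ for some $\alpha>0$.

**Proposition 1** *Suppose that $g>0$ on $\Delta$. Then $\sigma(\mu)=0$ if and only if $\mu$ is symmetric Dirichlet. If $0<g_-\le g\le g_+<\infty$, then $\sigma(\mu)\le q\log(g_+/g_-)$.* ■

## 3. Partial orientation by a bounded search

### 3.1 An algorithm and three table tests

**Algorithm: Bounded-PCD** (Target $T$; Radius $R\ge d+5$)

(a) Run the PCD-by-PCD search to radius $R$, and form the essential graph $H$ of $G[B]$.

(b) If some node is at distance $R$ from $T$, apply one of the table tests below to obtain further arrows.

(c) Return the arrows common to all DAGs that are equivalent to $G[B]$ and contain the arrows from (b). Return nothing if there is no such DAG.

Step (c) is carried out by the rules of Meek (1995a).

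Put $L=R-4$. Consider the induced paths $w_0,\dots,w_L$ whose edges are undirected in $H$ and with $w_0$ within distance two of $T$. Among those with the same first edge and the same last edge, keep one, chosen without looking at the tables. We call the kept paths *rays*.

**Divergence test** (for polytrees; constants $M$, a power of two, and $\eta>0$). Let $[\theta]=(\lfloor M\theta_x\rfloor)_x$ be the grid cell of $\theta$. For each ordered edge $(w_0,w_1)$ that starts $r\ge1$ rays, let $\mathcal U$ be the set of their edges. Give each $(w,w')\in\mathcal U$, listed away from $w_0$, the labels
$$s=[P(w)],\qquad t=\big([P(w'\mid w=x)]\big)_{x=1}^q .$$
Let $\hat\mu$ be the empirical law of the $q|\mathcal U|$ components of the labels $t$. For a ray $\gamma$, let $\nu_\gamma$ be the empirical law of $(s,t)$ on its edges, with first margin $\nu_\gamma^s$. Orient $w_1\to w_0$ if one of the $r$ rays satisfies
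$$D(\gamma):=\mathrm{KL}(\nu_\gamma\,\|\,\nu_\gamma^s\otimes\hat\mu^{\otimes q})>\frac{\log r}{L}+\eta .$$

**Theorem 1** *Suppose that $g>0$ on $\Delta$, $d\ge3$ and $1\le b\le d-1$.*

*(a) If $\sigma(\mu)>\log b$, orientation is local on $\mathcal P(d,b)$. For all large $M$, and then all small $\eta$, the failure probability of Bounded-PCD with the divergence test tends to zero as $R\to\infty$, uniformly on $\mathcal P(d,b)$.*

*(b) If $\sigma(\mu)<\log b$, there is $\delta_0>0$ such that every rule of every finite radius, even one that knows $\mu$, has worst-case failure probability at least $\delta_0$ on $\mathcal P(d,b)$.*

*(c) If $\mu$ is symmetric Dirichlet, the conclusion of (b) holds on $\mathcal P(3,1)$ with $\delta_0=1/2$.* ■

The second test applies to general DAGs when some rows never occur. It is not told which rows these are.

**Support test** (constant $\eta>0$). Consider the nodes $v$ at distance less than $R$ from $T$. Call $v$ *flat* if each conditional law of $v$ given all its neighbors is within $\eta$ of its marginal $P(v)$. Let $\hat A$ be the set of marginals of flat nodes. Call a set $C$ of neighbors of $v$ *admissible* if each conditional law of $v$ given $C$ is within $\eta$ of $\hat A$. Orient $v\to w$ if the neighbor $w$ belongs to no admissible set of $v$.

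**Theorem 2** *Suppose that $\mu$ gives probability zero to some nonempty open subset of $\Delta$. Then orientation is local on $\mathcal G(d)$ for every $d$. For all small $\eta$ there are $C,c>0$, depending only on $\mu,d,\eta$, such that Bounded-PCD with the support test fails with probability at most $Ce^{-cR}$ on every member of $\mathcal G(d)$.* ■

The third test applies to general DAGs when all rows can occur. The log-odds vector $(\log(\theta_x/\theta_1))_{x\ge2}$ of a row has density $f(\theta)=g(\theta)\prod_x\theta_x$. Call $\mu$ *smooth* if $f$ is positive, bounded and continuously differentiable.

Let $\mathcal M$ be a family of smooth priors that is compact in $L_1$ and has uniformly bounded $f$. For example, we may take all priors for which $\log g$, its gradient, and the Lipschitz constant of its gradient obey a given bound.

For $0\le i\le d$ and $1\le j\le d$, let $\lambda_{ij}(\mu)$ be the law of the table $m_xK_{xy}$ when $m,K_1,\dots,K_q$ are independent, with log-odds densities proportional to $f^{q^i}$ for $m$ and to $f^{q^{j-1}}$ for each $K_x$. Let $\mathcal F(\mu)$ be the convex hull of these laws, and put $\mathcal F=\bigcup_{\mu'\in\mathcal M}\mathcal F(\mu')$.

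For an edge, write $u$ for the state of its two ends and $z$ for the state of all other variables. Let $u^\circ,z^\circ$ have all coordinates equal to 1, and define
$$\partial\phi(u,z)=\phi(u,z)-\phi(u^\circ,z)-\phi(u,z^\circ)+\phi(u^\circ,z^\circ).$$

**Pair test** (family $\mathcal M$; constants $\eta,\tau>0$). Call an edge *isolated* if $\|\partial\log P\|_\infty\le\eta$. For each ray with an isolated edge, form the empirical law of the two-way tables $P(u\mid z^\circ)$ of its isolated edges, listed away from $w_0$. Orient $w_1\to w_0$ if this law is at Wasserstein distance more than $\tau$ from $\mathcal F$.

These quantities involve only the two ends of an edge and their Markov blankets, all of which lie in $B$.

**Theorem 3** *Suppose that $\mu\in\mathcal M$ is not symmetric Dirichlet. For every $d$ there are $\eta,\tau>0$ and $b_0>1$ with the following property. For each $1\le b<b_0$, there are $C,c>0$ such that Bounded-PCD with the pair test fails with probability at most $Ce^{-cR}$ on every member of $\mathcal G(d,b)$.* ■

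### 3.2 Comparison between priors

The three theorems give two exact characterizations for general DAGs.

**Corollary 1** *(a) Suppose that $g$ lies between two positive constants on the support of $\mu$. Then orientation is local on $\mathcal G(d)$ for every $d$ if and only if the support is not the whole simplex.*

*(b) Suppose that $\mu$ is smooth and $d\ge3$. Then orientation is local on $\mathcal G(d,b)$ for some $b>1$ if and only if $\mu$ is not symmetric Dirichlet.* ■

In the following examples the variables are binary, and a row is a number $\theta\in(0,1)$.

**Example 1.** The uniform prior is symmetric Dirichlet. On a long chain fed by a v-structure at an unknown end, no bounded search improves on a coin toss in the worst case.

**Example 2.** Remove any interval, however short, from the uniform prior and renormalize. Orientation becomes local on all DAGs of any fixed maximum degree.

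**Example 3.** Let $g(\theta)=1+0.1\cos(2\pi\theta)$. Then $1<e^{\sigma}\le(11/9)^2<2$. Orientation is local on DAGs of bounded degree and sufficiently slow growth, but not on the class of all polytrees of degree three.

### 3.3 Computational and sample complexity

Bounded-PCD needs the neighbors of at most $d^{R+1}$ nodes. Under Theorems 2 and 3 this number is polynomial in $1/\delta$. It depends neither on $n$ nor on the distance to the nearest v-structure, although each search for neighbors still scans all variables.

We next replace exact probabilities by $N$ independent observations from $P$. Probabilities now refer to both the tables and the data. No strong faithfulness condition is assumed.

**Theorem 4** *Suppose that, for some $\varepsilon>0$, all coordinates of a row are at least $\varepsilon$ almost surely. For every $d$ and $\delta>0$ there are a constant $C=C(\mu,d,\delta)$ and a version of Bounded-PCD that, given $N\ge C\log n$ observations, succeeds with probability at least $1-\delta$ on every member of $\mathcal G(d)$ with $n$ nodes. For fixed $\mu,d,\delta$, its running time is polynomial in $n$ and $N$.* ■

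**Theorem 5** *Suppose that $q=2$ and $\mu$ is uniform. For every $\delta<1/2$ there is $c>0$ such that, for all large $n$ and all $N\le cn^2$, every procedure fails with probability greater than $\delta$ on some member of $\mathcal P(3,1)$ with $n$ nodes. The procedure may use all variables and unlimited computation.* ■

Uhler et al. (2013) found essentially the same quadratic scale for strong faithfulness of Gaussian trees. Theorem 5 shows that such a cost can be unavoidable even for the edges at one node.

## 4. Prediction

Suppose that a set $W$ of variables, not containing $T$, is manipulated by drawing its values from an external distribution. The Bayes predictor becomes
$$P_W(T=t\mid x)\ \propto\ P(t\mid pa(T))\prod_{c\in ch(T)\setminus W}P(x_c\mid pa(c)),\tag{1}$$
where the parents take their values from $x$ and $t$. We estimate (1) by reading the parent sets from the output of Bounded-PCD and inserting relative frequencies.

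**Corollary 2** *Under the assumptions of Theorem 4, suppose that all arrows into $T$ and into its children are compelled. With $N\ge C(\mu,d,\delta)\log n$ observations and probability at least $1-\delta$, the estimate is within $\delta$ of (1) simultaneously for all $W$, $x$ and $t$.* ■

Thus the data and the number of neighborhood searches needed for prediction do not depend on how remote the identifying v-structures are.

## 5. Discussion

Under the conditions of Theorems 1(a), 2 or 3, the stopping bound of Yin et al. (2008), together with a table test, loses a compelled arrow at the target only with small probability. Under the conditions of Theorem 1(b) or (c), nothing computed inside the bound can repair the loss.

The common law of the rows is a substantive assumption. It holds in many simulation designs, so the results also warn that such benchmarks may reveal directions locally. Whether it is reasonable for real data must be judged in each application.

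The tests do not use the density $g$, but suitable tuning constants and radii depend on it. Our constants may be very large, and we make no claim about performance at practical sizes. We have not determined the exact threshold for general DAGs, nor treated the critical case $\sigma=\log b>0$.

## Appendix A.

A *feeder* is an induced directed path $u_{R-1}\to\dots\to u_0$ of $G$ with $u_0$ within distance one of $T$. It lies in $B$.

Let $Z$ be within distance one of $T$. If $Z$ has an ancestor outside $B$, then step (b) is executed. Moreover a feeder ends at $Z$, because a shortest directed path is induced. We fix one feeder for each such $Z$.

**Lemma 1** *Suppose that all arrows from step (b) belong to $G$. Suppose that each fixed feeder has an arrow $u_{j+1}\to u_j$ with $j\ge1$ that is directed in $H$ or found in step (b). Then Bounded-PCD succeeds.*

**Proof.** The DAG $G[B]$ is among those considered in step (c), so no false arrow is returned. Let $G'$ be any of these DAGs, and let $Z$ be within distance one of $T$. We construct a DAG $G^*$ equivalent to $G$ that agrees with $G'$ on the edges between $Z$ and $pa_G(Z)$. It follows that $G'$ contains every compelled arrow into $Z$.

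Suppose first that the set $An(Z)$, consisting of $Z$ and its ancestors, lies in $B$. Reorient the edges inside it as in $G'$. No arrow enters $An(Z)$, so the result is acyclic and has the v-structures of $G$.

Otherwise, consider the feeder of $Z$. It is induced and has no v-structure, so the known arrow propagates along it. Hence $G'$ contains $u_2\to u_1\to Z$. Let $U$ consist of $Z$ and the nodes joined to $Z$ by paths of edges on which $G'$ and $G[B]$ differ.

We claim that each $v\in U$ is a child of $u_1$ in both graphs and is not adjacent to $u_2$. This holds for $Z$. Suppose it holds for $v$, and that $w\to v$ in one graph, $G_1$, while $v\to w$ in the other, $G_2$. Then $w\ne u_1,u_2$, and we argue in three steps.

- The node $w$ is adjacent to $u_1$, since otherwise $u_1\to v\leftarrow w$ is a v-structure of $G_1$ only. By acyclicity, $u_1\to w$ in $G_2$.
- It is not adjacent to $u_2$, since otherwise acyclicity makes $u_2\to w\leftarrow v$ a v-structure of $G_2$ only.
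- The unshielded triple $u_2,u_1,w$ is not a collider in $G_2$. Hence $u_1\to w$ in $G_1$ too.

This proves the claim. In particular, all neighbors of nodes in $U$ lie in $B$.

Obtain $G^*$ by orienting the edges inside $U$ as in $G'$. Nodes in $U$ then have their $G'$-parents, and all other nodes have their $G$-parents. So the v-structures are unchanged.

A shortest directed cycle of $G^*$ would be chordless. If it had length at least four, it would contain a v-structure of $G$, and thus of $G^*$, which is impossible. If it were a triangle, it would have two nodes in $U$ and would be a directed cycle of $G'$. Hence $G^*$ is acyclic. ■

Call a ray *outward* if $w_0\to\dots\to w_L$ in $G$, and *inward* if $w_L\to\dots\to w_0$ in $G$.

**Lemma 2**

*(i) On $\mathcal G(d,b)$ there are at most $C_dRb^R$ rays.*

*(ii) A ray with $w_0\to w_1$ in $G$ is outward.*

*(iii) If no arrow $u_{j+1}\to u_j$, $j\ge1$, of a feeder is directed in $H$, then some inward ray starts with $(u_1,u_2)$.*

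*(iv) Let $c$ lie in an undirected component of $H$ that contains a ray, at distance less than $R$ from $T$. Then its parents in $G$ lie in that component and are pairwise adjacent.*

**Proof.** A ray is determined by its first and last edges, and $|B|\le(R+1)db^R$. This gives (i).

A ray is induced and undirected in $H$, so it has no collider in $G$. This gives (ii).

For (iii), take the ray with the same end edges as $u_1,\dots,u_{L+1}$. Its last edge points inward and it has no collider, so it is inward.

An essential graph has no partially directed cycle and no induced $a\to v-w$ (Andersson et al., 1997). Hence a parent in $H$ of one node of a component is a parent of all its nodes. A component containing a ray has more than $d$ nodes, so it has no such parent. Two nonadjacent parents of $c$ in $G$ would be parents of $c$ in $H$. This gives (iv). ■

By these lemmas, a test based on rays succeeds if it fires on no outward ray whose first edge is $w_0\to w_1$, and fires on at most $d+1$ specified inward rays. These rays do not depend on the tables.

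## Appendix B.

For a positive two-way table $p$ we write $p_{xy}=m_xK_{xy}=m'_yK'_{yx}$, where $m,m'$ are its margins.

**Proof of Proposition 1.** We use the theorem of Geiger and Heckerman (1997): if $p$ has a positive density, $m,K_1,\dots,K_q$ are mutually independent, and so are $m',K'_1,\dots,K'_q$, then $p$ is Dirichlet.

Since $g>0$, both $\pi$ and $\Lambda$ have positive densities. Suppose that $\Lambda$ is Dirichlet with parameters $\alpha_{xy}$. The $K_x$ have a common law, so $\alpha_{xy}=\alpha_y$. The two margins have a common law, so $q\alpha_y=\sum_{y'}\alpha_{y'}$ for every $y$. We have shown:
$$m',K'_1,\dots,K'_q\text{ independent under }\Lambda\quad\Longrightarrow\quad\mu\text{ is symmetric Dirichlet.}\tag{2}$$
This applies when $\sigma=0$. Conversely, let $\mu$ be symmetric Dirichlet with parameter $\alpha$. A Dirichlet table with all parameters $\alpha$ has equally distributed margins and independent rows $K_x\sim\mu$, independent of $m$. So its law is $\Lambda$, and $\Lambda=\Lambda^\top$.

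For the bound, the density of $\Lambda$ has the form $e^{\phi(m)}\prod_xg(K_x)$. Thus
$$\log\frac{d\Lambda}{d\Lambda^\top}=\phi(m)-\phi(m')+\sum_x\log g(K_x)-\sum_y\log g(K'_y).$$
The left side has a $\Lambda$-integrable negative part, and hence so does $\phi(m)-\phi(m')$. If $\phi$ is truncated at $\pm k$, this difference has mean zero. Fatou's lemma gives $E[\phi(m)-\phi(m')]\le0$, and the bound follows. ■

**Proof of Theorem 1(a).** By Lemma 2(iv), each node of a ray has at most one parent. Let $\mu_M$ be the law of $[\theta]$ under $\mu$. There are boundedly many ordered edges $(w_0,w_1)$, so we consider one of them. All limits below are uniform in $G$.

*No false arrows.* Suppose that $w_0\to w_1$. All edges of $\mathcal U$ point outward, so $\hat\mu$ is computed from at least $qL$ independent true rows. With probability tending to one, $\hat\mu\ge e^{-\eta/(2q)}\mu_M$. In that case $D\le D_0+\eta/2$, where $D_0$ is defined with $\mu_M$ in place of $\hat\mu$.

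We bound $D_0$ by the method of types. Along a fixed ray, $t_i$ has law $\mu_M^{\otimes q}$ and is independent of $s_1,t_1,\dots,t_{i-1},s_i$. For each fixed empirical law $\nu$, the product
$$\prod_{i=1}^L\frac{\nu(t_i\mid s_i)}{\mu_M^{\otimes q}(t_i)}$$
therefore has mean at most one, however $\nu(\cdot\mid s)$ is defined for unobserved $s$. It equals $e^{LD_0(\gamma)}$ when $\nu_\gamma=\nu$. There are at most $(L+1)^k$ empirical laws, with $k=k(M,q)$. Hence
$$\Pr(D_0(\gamma)\ge a)\le(L+1)^ke^{-La}.$$
Summing over the $r$ rays bounds the probability of firing by $(L+1)^ke^{-L\eta/2}+o(1)$.

*Detection.* Let $\gamma$ be a fixed inward ray. Run the recursion for the marginals a second time with the same tables, starting at $w_L$ from an independent vector of law $\pi$. The two-way tables of this run are stationary and ergodic, being a factor of an independent sequence. Listed away from $w_0$, each has law $\Lambda^\top$.

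After $j$ steps, the marginals in the two runs differ by at most twice a product of $j$ independent contraction factors. The cell boundaries are $\Lambda^\top$-null. So the probability that the labels differ at step $j$ tends to zero with $j$, whatever $P(w_L)$ is. Therefore $\nu_\gamma$ converges in probability to the law $\nu_M$ of $(s,t)$ under $\Lambda^\top$.

Define
$$\sigma_M=\mathrm{KL}(\nu_M\|\nu_M^s\otimes\mu_M^{\otimes q}),\qquad J(\nu)=\min_\lambda\mathrm{KL}(\nu\|\nu^s\otimes\lambda^{\otimes q}).$$
The minimum is attained at the average of the laws of the $q$ components of $t$. Thus $J$ is a linear combination of entropies and is continuous.

The grids refine and generate the Borel sets, so $\sigma_M\uparrow\sigma$. Likewise, $J(\nu_M)$ increases to the divergence of $\Lambda^\top$ from a law under which the first margin and the rows are mutually independent. This limit is positive, by (2) and $\sigma>0$. Take $M$ large and $0<\eta<\min\{\sigma_M-\log b,\ J(\nu_M)\}$.

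If $|\mathcal U|<L^2$, then $r<L^2$ and the firing level is $\eta+o(1)$. The test fires with probability tending to one, since $D(\gamma)\ge J(\nu_\gamma)$.

If $|\mathcal U|\ge L^2$, then $\hat\mu\to\mu_M$ in probability, because all edges of $\mathcal U$ outside $\gamma$ point outward. By Lemma 2(i), the firing level is at most $\log b+\eta+o(1)$. Lower semicontinuity of KL shows that the test again fires with probability tending to one. ■

**Proof of Theorem 1(b) and (c).** Build a tree of depth $R$ with root $T$ and two identical branches. Each branch has $a_k$ nodes at depth $k$, with $a_1=1$. Give every node at depth $k<R$ exactly $d-1$ successors if $(d-1)a_k\le b^{k+1}$, and one successor otherwise. By induction,
$$b^k/(d-1)\le a_k\le b^k.$$

For a leaf $\gamma$, form $G_\gamma$ as follows. Attach to $\gamma$ a long chain with a v-structure at its far end. Direct this chain, and the *spine* from $\gamma$ to $T$, toward $T$. Direct all other edges away from the spine. Then $G_\gamma\in\mathcal P(d,b)$, and the arrow into $T$ is compelled. All the graphs $G_\gamma[B]$ have the same skeleton and no v-structure. A successful rule must therefore tell from the marginal on $B$ which branch contains $\gamma$.

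Since rows have densities, the law of $mK$ is continuous in $m$ in total variation. As the attached chain grows, the law of $P(\gamma)$ consequently tends to $\pi$ in total variation. It suffices to bound the error under the limiting laws $Q_\gamma$ of the marginal on $B$.

Let $Q_0$ be the law obtained by taking $P(T)\sim\pi$ and directing all edges outward. List the two-way tables $p_e$ outward from $T$. Given the earlier tables, each has law $\Lambda$ conditioned on its first margin. The same holds under $Q_\gamma$, except that the spine tables have $\Lambda^\top$ in place of $\Lambda$, by time reversal of the stationary chain.

As $\sigma<\infty$, the density $\rho=d\Lambda^\top/d\Lambda$ exists. Under $\Lambda$ it has conditional mean one given the first margin, and
$$\frac{dQ_\gamma}{dQ_0}=\prod_{e\text{ on the spine}}\rho(p_e).$$
Let $W_j$ be the average of these products over the leaves of branch $j$.

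Let $\gamma$ be in branch 1, and let $S_k$ be the sum of $\log\rho$ over its first $k$ spine edges. A fraction $1/a_k$ of the leaves of that branch share these edges. Factors off the spine have conditional mean one, so
$$E_{Q_\gamma}[W_1\mid\text{spine tables}]\le Y:=\sum_{k\ge1}e^{S_k}/a_k,$$
where the stationary spine has been extended indefinitely. By the ergodic theorem, $S_k/k\to\sigma<\log b$. Hence $Y$ is finite almost surely.

By the conditional Markov inequality, there is $M_0$, independent of $R$, with $Q_\gamma(W_1\le M_0)\ge1/2$. Averaging over $\gamma$ gives $E_{Q_0}[W_1\wedge M_0]\ge1/2$. Under $Q_0$, the variables $W_1,W_2$ are independent and identically distributed given $P(T)$. By Jensen's inequality,
$$E_{Q_0}[W_1\wedge W_2]\ge\frac{E_{Q_0}[(W_1\wedge M_0)(W_2\wedge M_0)]}{M_0}\ge\frac1{4M_0}.$$
The left side bounds from below the sum of the two error probabilities of any test between the branches. This proves (b) with $\delta_0=1/(8M_0)$.

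For (c), use $d=3$ and $b=1$. Then $\rho=1$, so $W_1=W_2=1$. ■

**Proof of Theorem 2.** Let $A$ be the intersection of the support of $\mu$ with $\Delta$.

*Reversal leaves the support.* We claim that there are $m,K_1,\dots,K_q\in A$ such that the probability vector $m^*$ proportional to $(m_xK_{x1})_x$ is not in $A$.

Suppose not. The first coordinates of the points of $A$ form a set of positive Lebesgue measure. By Steinhaus's theorem applied to their logarithms, their ratios cover an interval around 1. Take all but one of the $K_x$ equal. We see that $A$ is closed under multiplying any one coordinate by a factor in that interval and renormalizing. Finitely many such moves join any two points of $\Delta$. So $A=\Delta$, a contradiction.

Since $A$ is closed in $\Delta$, we may take $0<\eta\le\mathrm{dist}(m^*,A)/3$. For use in Theorem 4, we allow every marginal and conditional law used by the test to be perturbed by at most $\eta/10$.

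A true row of $v$ is an average of conditional laws of $v$ given its neighbors. Hence every point of $\hat A$ is within $1.1\eta$ of $A$.

*Two local events.* Let $A_0\subset A$ be a finite $\eta/4$-net. The law of $v$ given all other variables is proportional to its own row times one table entry for each child. So, for a small enough $\rho>0$, the following hold.

1. If all rows of $v$ and its children are within $\rho$ of $a\in A_0$, then all these conditional laws of $v$ are within $\eta/4$ of $a$.
2. Let $v\to w$. Suppose that the rows of $v$ and of its other children are within $\rho$ of $m$, and the rows of $w$ with $v=x$ are within $\rho$ of $K_x$. Then all these conditional laws with $w=1$ are within $\eta/4$ of $m^*$.

By averaging, the conclusions persist for smaller conditioning sets, which in the second case must retain $w=1$.

Each event has probability at least some $\kappa=\kappa(\mu,d,\eta)>0$. It involves at most $d+1$ tables, and each table is involved for at most $d+1$ nodes $v$. Among any $k$ nodes we can thus select $k/(d+1)^2$ whose events are independent.

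If step (b) is executed, the test examines at least $R$ nodes. With probability at least $1-Ce^{-cR}$, event 1 occurs at one of them for every $a\in A_0$, and event 2 occurs on each fixed feeder at some arrow $u_j\to u_{j-1}$ with $2\le j\le R-2$.

*Conclusion.* A node with event 1 is flat and contributes to $\hat A$ a point within $0.35\eta$ of $a$. Every perturbed true row is then within $0.7\eta$ of $\hat A$. Thus true parent sets are admissible, and no false arrow is found.

At an arrow $v\to w$ with event 2, every set containing $w$ gives a perturbed conditional law within $0.35\eta$ of $m^*$. Its distance from $\hat A$ is at least $(3-0.35-1.1)\eta>\eta$. So the arrow is found, and Lemma 1 applies. ■

For Theorem 3 we need two more lemmas.

**Lemma 3** *Let $\mu$ be smooth, and let $v\to w$ be an edge of a ray, with in-degrees $i$ and $j$. The edge is isolated with positive probability for small $\eta$. Conditionally on this event, the law of $P(v,w\mid z^\circ)$ converges weakly to $\lambda_{ij}(\mu)$ as $\eta\to0$.*

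**Proof.** Only the tables of $v$, $w$ and their children matter. Describe their rows by log-odds, and single out the following *base rows*:

- for $v$, the row $m$ with all parents in state 1;
- for $w$, the rows $K_x$ with $v=x$ and all other parents in state 1;
- for any other child, the rows in which its parents among $v,w$ are in state 1.

Write $\beta'$ for the base rows of the third kind, and $\beta=(m,K,\beta')$. Every other row is an increment plus the base row obtained by resetting the indicated parents to 1. Let $\zeta\in\mathbb R^k$ collect the increments. This change of variables has Jacobian one. At $\zeta=0$ we have $\partial\log P=0$ and $P(v,w\mid z^\circ)=(m_xK_{xy})$.

If $\|\partial\log P\|_\infty\le a$, then $P(u,z)$ is within a factor $e^{\pm a}$ of a product of a function of $u$ and a function of $z$. Each increment is a log cross-ratio of four marginal probabilities, and this cross-ratio is one for such a product. Hence
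$$\|\zeta\|_\infty\le4\|\partial\log P\|_\infty.\tag{3}$$

Let $J_\beta$ be the derivative of $\partial\log P$ in $\zeta$ at zero. Let $V(\beta)$ be the volume of $\{\zeta:\|J_\beta\zeta\|_\infty\le1\}$. By (3), $0<V\le8^k$.

Rescale $\zeta$ by $\eta$. Since $f$ is bounded and continuous, (3) and dominated convergence show that, for bounded continuous $\phi$,
$$\eta^{-k}E\big[\phi(P(v,w\mid z^\circ));\ \text{isolated}\big]\to\int\phi\big((m_xK_{xy})\big)\,V(\beta)\,f(m)^{q^i}\prod_xf(K_x)^{q^{j-1}}\,\omega(\beta')\,d\beta .$$
Here $\omega$ is a product of powers of $f$. It remains to show that $V$ depends only on $\beta'$.

View the increments of a node $c$ as a function $\zeta_c$ of $c$ and its parents, vanishing when $c=1$ and on base rows. Let $E_c$ average over the state of $c$, using its table at $\zeta=0$. Then
$$J_\beta\zeta=\sum_c\partial(\zeta_c-E_c\zeta_c).$$
The function $E_v\zeta_v$ does not involve $u$, so $\partial E_v\zeta_v=0$. Therefore
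$$J_\beta\zeta=J^0\zeta-\partial E_w\zeta_w,$$
where $J^0$ depends only on $\beta'$.

Fix a topological order of $G$. Let $C\ni v$ be a clique in the component of the ray, all of whose nodes precede $w$. We claim that, for every function $\xi$ of $C$, we have $\partial\xi=J^0\tilde\zeta$ for some $\tilde\zeta$ with $\tilde\zeta_w=0$. We use induction on the last node $c$ of $C$.

If $c=v$, take $\tilde\zeta_v=\partial\xi$. Otherwise $c$ is a child of $v$, and $C\subseteq\{c\}\cup pa(c)$. Put $\xi_1=\xi-\xi|_{v=1}$ and $\tilde\zeta_c=\xi_1-\xi_1|_{c=1}$. Then
$$\partial\xi=\partial\xi_1=\partial(\tilde\zeta_c-E_c\tilde\zeta_c)+\partial E_c\xi_1.$$
Here $E_c\xi_1$ is a function of $pa(c)$. By Lemma 2(iv), this is a clique of the same kind with an earlier last node. The claim follows.

Apply the claim to $C=pa(w)$ and $\xi=E_w\zeta_w$. We obtain $J_\beta\zeta=J^0(\zeta-\tilde\zeta)$, where $\tilde\zeta$ is linear in $\zeta_w$ and $\tilde\zeta_w=0$. The map $\zeta\mapsto\zeta-\tilde\zeta$ is a shear of determinant one. So $V$ depends only on $J^0$. ■

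**Lemma 4** *Let $\mu,\tilde\mu$ be smooth. If $\lambda\in\mathcal F(\mu)$ and $\lambda^\top\in\mathcal F(\tilde\mu)$, then $\mu$ is symmetric Dirichlet.*

**Proof.** Put $h=\log f$ and $\ell(\theta)=\sum_x\log\theta_x$. Lebesgue measure in the log-odds of $m,K_1,\dots,K_q$ equals Lebesgue measure in the coordinates $\log(p_{xy}/p_{11})$, by a triangular change of variables. It is therefore invariant under transposition. Equating continuous densities gives, for all positive $p$,
$$\psi\Big(h(m),\tfrac1q\sum_xh(K_x)\Big)=\tilde\psi\Big(\tilde h(m'),\tfrac1q\sum_y\tilde h(K'_y)\Big).\tag{4}$$
Here $\psi(s,t)$ and $\tilde\psi(s,t)$ are nonzero combinations of the functions $\exp(q^is+q^jt)$ with nonnegative coefficients. Their partial derivatives are positive.

Take $p_{xy}=m_xm'_y+\epsilon e_xe'_y$, where $e,e'$ each sum to zero. The margins do not depend on $\epsilon$, and $K_x=m'+\epsilon(e_x/m_x)e'$. Differentiating (4) at $\epsilon=0$ gives
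$$\psi_2\,d\ell_m(e)\,dh_{m'}(e')=\tilde\psi_2\,d\tilde h_m(e)\,d\ell_{m'}(e').$$
Setting $\epsilon=0$ in (4) and differentiating in $m$ gives $\psi_1\,dh_m=\tilde\psi_2\,d\tilde h_m$. Hence
$$\psi_2\,d\ell_m(e)\,dh_{m'}(e')=\psi_1\,dh_m(e)\,d\ell_{m'}(e'),\tag{5}$$
with $\psi_1,\psi_2$ evaluated at $(h(m),h(m'))$.

The function $h$ is not constant, since $e^h$ is a density on $\mathbb R^{q-1}$. Fix $m',e'$ with $dh_{m'}(e')\ne0$. Then (5) reads $d\ell=\kappa(h)\,dh$, where $\kappa$ is a constant times a positive smooth function. The constant is nonzero because $\ell$ is not constant. Integrating and inverting gives $h=F\circ\ell$, with $F$ smooth and $F'\neq0$.

The differential $d\ell$ vanishes only at the uniform vector. So (5) says that $\psi(F(s),F(t))$ has equal partial derivatives for $s,t\in\ell(\Delta)$. It therefore equals $\chi(s+t)$ for a strictly monotone $\chi$. By symmetry, $\tilde h=\tilde F\circ\ell$ and the same conclusion holds for $\tilde\psi$. Equation (4) at $\epsilon=0$ shows that the function $\chi$ is the same in both cases.

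Define the Jensen gap
$$j_F(K)=F^{-1}\Big(\tfrac1q\sum_xF(\ell(K_x))\Big)-\tfrac1q\sum_x\ell(K_x).$$
Both $\ell(m)+\frac1q\sum_x\ell(K_x)$ and $\ell(m')+\frac1q\sum_y\ell(K'_y)$ equal $\frac1q\sum_{x,y}\log p_{xy}$. Applying $\chi^{-1}$ to (4) therefore yields
$$j_F(K)=j_{\tilde F}(K').$$

Suppose that $F''$ does not vanish on some open interval contained in $\ell(\Delta)$. Choose a nonuniform $m'$ with $\ell(m')$ in this interval, and let $K'_{yx}=(1-\epsilon)/q+\epsilon\,1\{x=y\}$. All the $\ell(K'_y)$ are equal, so $j_{\tilde F}(K')=0$. On the other hand, $m_x=(1-\epsilon)/q+\epsilon m'_x$ and
$$\ell(K_x)=\ell(m')+\ell(K'_1)-q\log m_x.$$
For small $\epsilon>0$ these numbers lie in the interval and are not all equal. Strict convexity or concavity gives $j_F(K)\ne0$, a contradiction. Hence $F$ is affine, and $f\propto\prod_x\theta_x^\alpha$. Integrability forces $\alpha>0$. ■

**Proof of Theorem 3.** The sets $\mathcal F$ and $\mathcal F(\mu)^\top$ are compact, and they are disjoint by Lemma 4. Choose $\tau$ so that their distance exceeds $2\tau$.

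The graph around an edge has finitely many possible forms. By Lemma 3, we can choose $\eta$ so that every edge of a ray is isolated with probability at least some $\kappa>0$, and its table then has a conditional law within $\tau/2$ of $\mathcal F(\mu)$.

Fix an outward or inward ray, and read its tables $p_e$ along the true arrows. For bounded $\phi$, consider
$$\sum_e\phi(p_e)\,1\{e\text{ isolated}\}.$$
This is a function of $O(L)$ independent tables, each of which affects at most $2(d+1)$ terms. Apply the bounded differences inequality to $\phi=1$ and to a fine finite net of the 1-Lipschitz functions vanishing at a fixed point.

With probability at least $1-C_1e^{-c_1L}$, there are isolated edges, and their empirical law is within $\tau/2$ of the mixture of the conditional laws with weights proportional to $\Pr(e\text{ isolated})$. It is then within $\tau$ of the convex set $\mathcal F(\mu)$. The constants do not depend on $b$.

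On this event the test does not fire if the ray is outward, and it fires if the ray is inward. A union bound over the rays, using Lemma 2(i), proves the theorem with $b_0=e^{c_1}$. ■

**Proof of Corollary 1.** For (a), a proper support is covered by Theorem 2. For a full support, $\sigma<\infty$ by Proposition 1, and Theorem 1(b) applies with $b=d-1>e^\sigma$. Part (b) follows from Theorem 3 with $\mathcal M=\{\mu\}$ and from Theorem 1(c). ■

**Proof of Theorem 4.** Choose $\eta$ and $R$ so that the failure bound in Theorem 2 is at most $\delta/3$. Markov blankets $MB(v)$ have at most $d^2$ nodes.

*A local margin.* Call $(v,w,S)$ *active* if $S\subseteq(MB(v)\cup MB(w))\setminus\{v,w\}$ and $v,w$ are adjacent or have a common child in $S$.

Fix all tables outside $S\cup\{v,w\}$. The determinant of the array $P(v=x,w=y,S=1)$, $x,y\in\{1,2\}$, is then a polynomial in the remaining rows. Its degree and number of variables are bounded, and its absolute value is at most one.

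Its maximum absolute value is also bounded below, whatever the fixed tables are. To see this, make all remaining rows uniform, except those of the child in the adjacent pair, or of the common child. Let that node depend on its parents among $v,w$ in a fixed way that gives a nonzero determinant. The marginal on $S\cup\{v,w\}$ is then unaffected by the fixed tables.

These polynomials thus lie in a compact set of nonzero polynomials, each with a null zero set. By compactness, $\Pr(|\det|\le a)\to0$ uniformly as $a\to0$. The determinant vanishes under conditional independence and is 1-Lipschitz in $L_1$. So Pinsker's inequality gives $I(v;w\mid S)\ge\det^2/2$.

There are boundedly many active triples with $v$ within distance $R+2$ of $T$. Hence there is $\tau=\tau(\mu,d,\delta)>0$ such that all of them have $I(v;w\mid S)\ge\tau$, with probability at least $1-\delta/3$.

*Estimation.* By Hoeffding's inequality and a union bound, $C\log n$ observations estimate all marginals on at most $2d^2+2$ variables to any fixed accuracy, with probability at least $1-\delta/3$. Every configuration of $k$ variables has probability at least $\varepsilon^k$, by the chain rule in a topological order. We may therefore assume that the entropies of these marginals have error at most $\tau/10$, and that the laws used by the support test have error at most $\eta/10$.

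*The graph.* We find Markov blankets by minimizing conditional entropy, as in Abbeel et al. (2006). Among sets of size at most $d^2$, choose a smallest $S$ whose estimated entropy $\mathrm{Ent}(v\mid S)$ is within $\tau/2$ of the minimum. If $S$ omits some $w\in MB(v)$, then
$$\mathrm{Ent}(v\mid S)-\mathrm{Ent}(v\mid MB(v))\ge I(v;w\mid\text{all other variables})\ge\tau.$$
The last inequality holds because the conditioning set can be reduced to the two blankets. So the chosen set is $MB(v)$, for every $v$ within distance $R+2$ of $T$.

Declare independence when the estimated conditional mutual information is below $\tau/2$. This detects every true independence and every active triple in the region.

A node $w\in MB(v)$ is adjacent to $v$ exactly when no subset of the two blankets separates them. An unshielded triple $v,c,w$ is a v-structure exactly when no such subset containing $c$ separates $v$ and $w$. In both cases the required separator, when there is one, can be taken to be $pa(v)$ or $pa(w)$. A breadth-first search therefore recovers the skeleton and v-structures of $G[B]$ in polynomial time. The perturbed form of Theorem 2 finishes the proof. ■

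**Proof of Theorem 5.** Consider $a\to x_1\leftarrow a'$ followed by $x_1\to\dots\to x_{n-2}$. Assign the labels of the chain, including $T$, in uniformly random order. Every such graph is in $\mathcal P(3,1)$, and all its arrows are compelled.

Let $m_i=P(x_i=1)$, and let $c_i$ be the covariance of the indicators of $x_i=1$ and $x_{i+1}=1$. If the rows of $x_{i+1}$ are $\theta,\theta'$, then
$$m_{i+1}=m_i\theta+(1-m_i)\theta',\qquad c_i=m_i(1-m_i)(\theta-\theta').$$
Given the tables of $a,a',x_1$, the parameters $(m_{i+1},c_i)_{i=1}^{n-3}$ therefore have density
$$\prod_{i=1}^{n-3}\frac1{m_i(1-m_i)}\tag{6}$$
on the set where all two-way tables are positive.

For $\eta<1/16$, call link $i$ *weak* if $m_i,m_{i+1}\in[1/4,3/4]$ and $|c_i|\le\eta$. Such values always give a positive table. Let $E$ be the event that there is a weak link on each side of $T$, and that the two links at $T$ are not weak.

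On $E$, let $i<j$ be the nearest weak links on the two sides. Reverse the segment $x_{i+1},\dots,x_j$, carrying along its labels, marginals and inner covariances, and leaving $c_i,c_j$ in place. This is an involution of $E$. It permutes coordinates and preserves (6), so it preserves probability. It also exchanges the parent and the child of $T$.

Cut the graph at the two links, and let $P_0$ be the product of the marginals on the three pieces. This product is the same before and after the reversal. For either distribution $P$, bounding mutual information by the $\chi^2$ divergence gives
$$\mathrm{KL}(P\|P_0)=I(x_i;x_{i+1})+I(x_j;x_{j+1})\le2\eta^2(16/3)^2<57\eta^2.$$
By Pinsker's inequality, the two laws of the sample are within $11\eta\sqrt N$ in total variation. No output succeeds for both graphs. The average success probability is therefore at most
$$\tfrac12+6\eta\sqrt N+\Pr(E^c).$$

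A link is weak with probability at most $11\eta$, since weakness requires $|\theta-\theta'|\le16\eta/3$. Conversely, link $i\ge2$ is weak if all rows of $x_i,x_{i+1}$ lie in $[1/4,3/4]$ and those of $x_{i+1}$ differ by at most $\eta$. These events have probability at least $\eta/8$ and are independent for alternate $i$.

Take $\eta=k/n$. Excluding the positions of $T$ within $n/\sqrt k$ of an end gives
$$\limsup_{n\to\infty}\Pr(E^c)\le2/\sqrt k+2e^{-\sqrt k/16}.$$
Choose $k$ large and then $c$ small. For large $n$ and $N\le cn^2$, the average success probability is below $1-\delta$. The same then holds for some ordering of the labels. ■

**Proof of Corollary 2.** When the algorithm succeeds, it returns the children of $T$ and the exact parent sets in (1). The formula has at most $d+1$ factors, each at least $\varepsilon$. By the estimation step in the proof of Theorem 4, all their values are estimated to any fixed accuracy once $C$ is large. ■

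## References

P. Abbeel, D. Koller and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *J. Machine Learning Research*, 7, 1743-1788, 2006.

S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.*, 25, 505-541, 1997.

E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 36, 1726-1757, 2008.

T. Gao and Q. Ji. Local causal discovery of direct causes and effects, in: Advances in Neural Information Processing Systems, 2015.

D. Geiger and D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Ann. Statist.*, 25, 1344-1369, 1997. See also Theorem 2 of arXiv:1302.4949.

S. Guo, V. Tóth, B. Schölkopf and F. Huszár. Causal de Finetti: on the identification of invariant causal structure in exchangeable data, in: Advances in Neural Information Processing Systems, 2023.

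S. Gupta, D. Childers and Z. C. Lipton. Local causal discovery for estimating causal effects, in: Conference on Causal Learning and Reasoning, 2023.

D. Janzing and B. Schölkopf. Causal inference using the algorithmic Markov condition. *IEEE Trans. Inform. Theory*, 56, 5168-5194, 2010.

Z. Li, H. Zhang, R. Wang, R. Cai, K. Zhang and F. Xie. Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866, 2026.

R. Lyons. A simple path to Biggins' martingale convergence for branching random walk, in: *Classical and Modern Branching Processes*, 217-221, Springer, 1997.

C. Meek. Causal inference and causal explanation with background knowledge, in: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, 403-410, 1995a.

C. Meek. Strong completeness and faithfulness in Bayesian networks, in: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, 411-418, 1995b.

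W. Ormaniec, S. Sussex, L. Lorch, B. Schölkopf and A. Krause. Standardizing structural causal models, in: International Conference on Learning Representations, 2025.

J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101, 219-228, 2014.

A. Reisach, C. Seiler and S. Weichwald. Beware of the simulated DAG! Causal discovery benchmarks may be easy to game, in: Advances in Neural Information Processing Systems, 2021.

M. Schubert, T. Claassen and S. Magliacane. SNAP: sequential non-ancestor pruning for targeted causal effect estimation with an unknown graph, in: International Conference on Artificial Intelligence and Statistics, 2025.

C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 41, 436-463, 2013.

C. Wang, Y. Zhou, Q. Zhao and Z. Geng. Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Comput. Statist. Data Anal.*, 77, 252-266, 2014.

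J. Yin, Y. Zhou, C. Wang, P. He, C. Zheng and Z. Geng. Partial orientation and local structural learning of causal networks for prediction. *JMLR Workshop and Conference Proceedings*, 3, 93-105, 2008.
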